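\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mytop}{\mathbf{t}}
\newcommand{\mybot}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hilb}[1]{\|#1\|_{\mathrm{H}}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\Nvi}{N_{\mathrm{vi}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short proof of the pseudopolynomial bound for value iteration in stochastic mean payoff games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stochastic games, value iteration, condition number, total unimodularity}

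\begin{abstract}
Value iteration finds the winner of a stochastic mean payoff game by solving the game in a long enough finite horizon. Allamigeon, Gaubert, Katz, and Skomra showed that $10n^3WM^{2\kappa}$ iterations suffice when the mean payoff is nonzero and independent of the initial state. Here $n$ is the number of states of the minimizer, $W$ bounds the payments, $M$ is a common denominator of the probabilities, and $\kappa=\min\{k,n-1\}$, where $k$ is the number of random positions. We give a short proof of this theorem, together with the accompanying bounds on the condition number and on the Blackwell bias. The proof applies Cramer's rule at one vertex of a polyhedron, and needs no theory of Markov chains. It gives the stronger bound $2n^2WM^{\kappa}$, which is optimal up to a constant factor when $k\le n/2$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
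In a stochastic mean payoff game with perfect information, two players and nature move a pawn on a finite graph, and the players compete over the average payment per turn. These games encode generic semidefinite feasibility problems over nonarchimedean fields~\cite{AGS18}. The most elementary way to find the winner is value iteration, which computes the values of the game in horizons $1,2,\dots$ until they have the same sign at all states.

Allamigeon, Gaubert, Katz, and Skomra~\cite{AGKS18} bounded the number $\Nvi$ of iterations by the product of two quantities attached to the Shapley operator $F$ of the game. These are the condition number $\cond(F)$, which is the inverse of the absolute value of the mean payoff, and the least Hilbert seminorm $R(F)$ of a bias vector. With the notation of the abstract, and with $v^*$ denoting the Blackwell bias, their Theorems~20 and~21 and Corollary~22 read
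\begin{equation}\label{e-known}
\cond(F)\le nM^{\kappa},\qquad
R(F)\le\hilb{v^*}\le 10n^2WM^{\kappa},\qquad
\Nvi\le 10n^3WM^{2\kappa}.
\end{equation}
In particular, value iteration is pseudopolynomial for every fixed number of random positions. This is the main complexity result of~\cite{AGKS18}, and our aim is to prove it simply.

\subsection{Main results}
Under the same hypotheses, we prove that
\begin{equation}\label{e-new}
\cond(F)\le nM^{\kappa},\qquad
R(F)\le\hilb{v^*}\le 4(n-1)WM^{\kappa},\qquad
\Nvi\le 2n^2WM^{\kappa}
\end{equation}
(Theorems~\ref{th-main} and~\ref{th-bias}). All three bounds come from one linear system. Once the choices of one player are frozen, the inequality $\lambda+x\le F(x)$ defines a polyhedron, and the mean payoff is the largest value of $\lambda$ on it. The coefficients of $x$ in each constraint are an average of rows of the incidence matrix of a digraph, so their minors have absolute value at most one. Cramer's rule at an optimal vertex then produces an integer $1\le d\le M^\kappa$ such that the mean payoff has denominator at most $nd$, while $\hilb{x}\le 2(n-1)WM^\kappa/d$ (Theorem~\ref{th-vertex}).

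The number $d$ cancels in the product, which is why the exponent of $M$ is halved. Example~\ref{ex-lower} shows that the resulting bound has the right order of magnitude. The only outside facts used in the proof of~\eqref{e-new} are elementary linear algebra, the basic properties of vertices of polyhedra, and, for the bias, the contraction principle.

\subsection{Related works}
The bounds~\eqref{e-known} were announced in~\cite{AGKS18} with an outline of the argument. Proofs appeared in the thesis of Skomra~\cite[Chapter~8]{Sko18} and in~\cite{Sko21,AGKS22}, which are the closest earlier works. That route uses the discounted game to select a pair of optimal strategies, and then studies the resulting Markov chain. The denominator of the mean payoff is bounded by applying the Markov chain tree formula to a recurrent class~\cite[Theorem~1.1]{Sko21}. The bias is bounded by a separate probabilistic estimate of numbers of visits, carried out on the recurrent classes and then on the transient states~\cite[Theorem~1.5]{Sko21}. These two estimates give $R(F)\le 8nWM^\kappa$, and their product is $8n^2WM^{2\kappa}$. Lemma~\ref{lem-minors} and Theorem~\ref{th-vertex} below replace the selection of strategies, the decomposition of the chain, and both estimates.

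Several of our ingredients are borrowed. The bound on $\Nvi$ in terms of a solution of $\lambda+x\le F(x)$ is~\cite[Theorem~10]{AGKS22}, which extends the analysis of deterministic games by Zwick and Paterson~\cite{ZP96}; we include its short proof. Our polyhedron comes from the classical linear program for average reward decision processes~\cite[Section~8.8]{Put94}. The idea of exchanging a potential for a small solution of a linear system, and of bounding potentials and values through determinants, appears in the analysis of the pumping algorithm by Boros, Elbassioni, Gurvich, and Makino~\cite{BEGM19}. They gave the first pseudopolynomial algorithm for fixed $k$, using two separate estimates that each involve $(2M)^k$. A sharp determinant bound for simple stochastic games was derived from the matrix tree theorem by Auger, Badin de Montjoye, and Strozecki~\cite{ABS21}. The total unimodularity of incidence matrices goes back to Poincar\'e, see~\cite[Chapter~19]{Sch86}. What we add is that a single family of minors controls both the mean payoff and the potential.

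Lu, Xiao, and Fang~\cite{LXF26} recently gave a strongly polynomial algorithm for fixed $k$. It is a different algorithm, and their result does not bound the length of value iteration.

\subsection{Organization of the paper}
Section~\ref{sec-prelim} describes the games and the algorithm. Section~\ref{sec-vertex} contains the determinant argument. In Section~\ref{sec-complexity}, we deduce~\eqref{e-new}, treat two variants of the algorithm, and give the lower bound.

\section{Preliminaries on stochastic mean payoff games}\label{sec-prelim}

We write $[n]=\{1,\dots,n\}$. For $x\in\R^n$, let $\mytop(x)=\max_j x_j$, $\mybot(x)=\min_j x_j$, and $\hilb{x}=\mytop(x)-\mybot(x)$. Vectors are compared entrywise, and $\lambda+x$ is obtained by adding the scalar $\lambda$ to every entry of $x$. We denote by $e_j$ the $j$th unit row vector.

\subsection{Shapley operators}
A game is given by matrices $A\in(\Z\cup\{-\infty\})^{m\times n}$ and $B\in(\Z\cup\{-\infty\})^{m\times q}$, and by a row-stochastic matrix $P\in\R^{q\times n}$ with rows $P_1,\dots,P_q$. Each column of $A$ and each row of $B$ has a finite entry. From a state $j\in[n]$, Player Min picks $i$ with $A_{ij}$ finite, and Player Max picks $h$ with $B_{ih}$ finite. Min then pays $B_{ih}-A_{ij}$ to Max, and the next state is drawn according to $P_h$. The \emph{Shapley operator} $F\colon\R^n\to\R^n$ is
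\begin{equation}\label{e-shapley}
F_j(x)=\min_{i\colon A_{ij}\ne-\infty}\ \max_{h\colon B_{ih}\ne-\infty}\ \bigl(B_{ih}-A_{ij}+P_hx\bigr),
\end{equation}
and $F^\ell(0)$ is the vector of values in horizon $\ell$.

Let $W$ be the largest absolute value of a payment $B_{ih}-A_{ij}$. Let $M$ be a positive integer such that $MP$ has integer entries, let $k$ be the number of rows of $P$ with at least two nonzero entries, and put $\kappa=\min\{k,n-1\}$. We use only the following property of~\eqref{e-shapley}:
\begin{itemize}
\item[($*$)] each coordinate of $F$ is built, by finitely many minima and maxima, from maps $x\mapsto r+P_hx$ with $h\in[q]$, $r\in\Z$, and $|r|\le W$.
\end{itemize}
It implies that $F$ is order-preserving and that $F(\lambda+x)=\lambda+F(x)$ for $\lambda\in\R$. Hence $F$ is nonexpansive in the sup-norm.

As in~\cite[Section~5]{AGKS18}, \emph{we assume throughout that $F$ has a bias vector}, that is, a vector $v\in\R^n$ such that
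\[
F(v)=\rho+v
\]
for some $\rho\in\R$. The number $\rho$ is the mean payoff. (A bias exists exactly when the mean payoff does not depend on the initial state~\cite{Koh80}, but we do not need this.) We let $R(F)$ be the infimum of $\hilb{v}$ over all bias vectors, and we set $\cond(F)=|\rho|^{-1}$.

Exchanging the players replaces $F$ by $\tilde F(x)=-F(-x)$. This operator also satisfies~($*$), with the same $P$ and $W$. It has the bias $-v$ and the mean payoff $-\rho$, and $\tilde F^\ell(0)=-F^\ell(0)$.

\begin{lemma}\label{lem-compare}
For all $\ell\ge1$, the following hold.
\begin{itemize}
\item[(i)] $\mybot(F^\ell(0))\le\ell\rho\le\mytop(F^\ell(0))$. In particular, $|\rho|\le W$.
\item[(ii)] If $\lambda+x\le F(x)$, then $\mybot(F^\ell(0))\ge\ell\lambda-\hilb{x}$, and $\lambda\le\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Applying $F^\ell$ to $v-\mytop(v)\le0\le v-\mybot(v)$ gives
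\[
\ell\rho+v-\mytop(v)\le F^\ell(0)\le\ell\rho+v-\mybot(v).
\]
Read these inequalities at a largest and at a smallest entry of $v$ to get~(i). The case $\ell=1$ gives $|\rho|\le W$. For~(ii), we have $F^\ell(0)\ge F^\ell(x-\mytop(x))\ge\ell\lambda+x-\mytop(x)$. By~(i), it follows that $\ell\lambda-\hilb{x}\le\ell\rho$ for all $\ell$, so $\lambda\le\rho$.
\end{proof}

\subsection{The value iteration algorithm}
The algorithm is shown in Figure~\ref{fig-vi}. As in~\cite[Figure~1]{AGKS22}, the stopping test is made after each update, since the initial vector $0$ would pass it trivially. We denote by $\Nvi$ the number of updates.

\begin{figure}[ht]
\begin{tabular}{l}
$u\coloneqq0\in\R^n$\\
\textbf{repeat} $u\coloneqq F(u)$ \textbf{until} $\mytop(u)\le0$ or $\mybot(u)\ge0$\\
\textbf{if} $\mytop(u)\le0$ \textbf{then return} ``Min wins'' \textbf{else return} ``Max wins''
\end{tabular}
\caption{Value iteration.}\label{fig-vi}
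\end{figure}

\begin{proposition}[{\cite{AGKS18,AGKS22}}]\label{prop-vi}
Suppose that $\rho>0$ and $\rho+x\le F(x)$, or that $\rho<0$ and $-\rho+x\le\tilde F(x)$. Then value iteration returns the correct winner, and $\Nvi\le\ell$ for every positive integer $\ell\ge\hilb{x}/|\rho|$.
\end{proposition}

\begin{proof}
Let $\rho>0$. By Lemma~\ref{lem-compare}(i), the test $\mytop(u)\le0$ never succeeds, so the only possible answer is ``Max wins''. By Lemma~\ref{lem-compare}(ii), $\mybot(F^\ell(0))\ge\ell\rho-\hilb{x}\ge0$. If $\rho<0$, the same argument applied to $\tilde F$ shows that the test $\mybot(u)\ge0$ never succeeds, and that $\mytop(F^\ell(0))\le0$.
\end{proof}

Taking $x=\pm v$ in this proof, and passing to the infimum over the bias vectors, gives $\Nvi\le\max\{1,\lceil R(F)\cond(F)\rceil\}$. This is the universal bound of~\cite[Theorem~18]{AGKS18}, with the rounding made explicit. Its proof uses only that $F$ has a bias, preserves the order, and commutes with the addition of constants.

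\section{Determinant estimates at a vertex}\label{sec-vertex}

\subsection{The minors of the constraint matrix}
The determinant of the empty matrix is $1$.

\begin{lemma}\label{lem-minors}
Consider a matrix in which every row has the form $e_j-P_h$, with $j\in[n]$ and $h\in[q]$, repetitions of $j$ and $h$ being allowed. If $S$ is a square submatrix of order at most $n-1$, then
\[
|\det S|\le1\qquad\text{and}\qquad M^\kappa\det S\in\Z.
\]
\end{lemma}

\begin{proof}
Both claims follow from the linearity of the determinant in each row.

Since $e_j-P_h=\sum_l P_{hl}(e_j-e_l)$, the number $\det S$ is a convex combination of determinants of matrices in which each row has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Such a determinant is $0$ or $\pm1$. Indeed, if some row has at most one nonzero entry, we expand along it and use induction, and otherwise the columns add up to zero. Thus $|\det S|\le1$.

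Now split each row into its two terms $e_j$ and $-P_h$. This writes $\det S$ as a signed sum of determinants whose rows are restrictions of unit vectors or of rows of $P$. Those which use the same $P_h$ twice vanish. Each of the others has at most $k$ nonintegral rows, and these rows become integral when multiplied by $M$. Hence $M^k\det S\in\Z$. Finally, $M^{n-1}\det S\in\Z$, because $MS$ is an integer matrix of order at most $n-1$.
\end{proof}

\subsection{Denominator vs Hilbert seminorm}
We recall two facts about a polyhedron in $\R^N$ that contains no line~\cite[Chapter~8]{Sch86}. A linear function that attains its maximum on the polyhedron attains it at a vertex, and the constraints that are tight at a vertex have rank $N$.

\begin{theorem}\label{th-vertex}
Let $F$ satisfy~\textup{($*$)} and have a bias vector. Then there are an integer $1\le d\le M^\kappa$ and a vector $x\in\R^n$ with $\rho+x\le F(x)$ such that
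\begin{itemize}
\item[(a)] $\rho$ is a rational number with denominator at most $nd$;
\item[(b)] $\hilb{x}\le2(n-1)WM^\kappa/d$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $v$ be a bias. In the expression of $F_j$, replace every maximum by one of its arguments that attains it at $v$. What remains is a finite minimum
\[
G_j(y)=\min_{(r,h)\in E_j}(r+P_hy),
\]
with $G\le F$ everywhere and $G(v)=F(v)$. Consider the polyhedron
\[
\Pi=\bigl\{(\lambda,y)\in\R\times\R^n\colon\ y\ge0,\quad \lambda+(e_j-P_h)y\le r\ \text{ for all } j\in[n],\ (r,h)\in E_j\bigr\}.
\]
Its points satisfy $\lambda+y\le G(y)\le F(y)$, so $\lambda\le\rho$ by Lemma~\ref{lem-compare}(ii). Since also $y\ge0$, it contains no line. It contains the point $(\rho,v-\mybot(v))$, so it has a vertex $(\rho,x)$, and $\rho+x\le F(x)$.

Let $J=\{j\colon x_j>0\}$ and $s=|J|$. We have $s\le n-1$, since otherwise both points $(\rho,x\pm\varepsilon)$ would lie in $\Pi$ for a small scalar $\varepsilon>0$. The tight constraints have rank $n+1$, and the tight sign constraints are those indexed outside $J$. Hence $s+1$ of the other tight constraints form a system
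\begin{equation}\label{e-system}
\rho\one+Cx_J=(r_1,\dots,r_{s+1})^\top
\end{equation}
whose matrix $(\one\mid C)$ is nonsingular. Here $\one$ is the all-ones column, and the rows of $C$ are vectors $e_j-P_h$ restricted to $J$.

Let $C_p$ be the square matrix obtained by deleting row $p$ of $C$, and set
\[
c_p=(-1)^{p+1}M^\kappa\det C_p,\qquad d=\max_p|c_p|.
\]
By Lemma~\ref{lem-minors}, the $c_p$ are integers and $d\le M^\kappa$. Cramer's rule for~\eqref{e-system}, with both determinants expanded along the first column, gives
\[
\rho=\frac{c_1r_1+\dots+c_{s+1}r_{s+1}}{c_1+\dots+c_{s+1}}.
\]
The denominator is nonzero, so $d\ge1$, and its absolute value is at most $nd$. This proves~(a).

Choose $p$ with $|c_p|=d$ and delete equation $p$ from~\eqref{e-system}. We obtain $x_J=C_p^{-1}w$, where the $s$ entries of $w$ are the numbers $r_i-\rho\in[-2W,2W]$ for $i\ne p$. Each entry of $C_p^{-1}$ is a cofactor divided by $\det C_p$, so by Lemma~\ref{lem-minors} its absolute value is at most $1/|\det C_p|=M^\kappa/d$. Therefore $0\le x_j\le2sWM^\kappa/d$ for all $j\in[n]$, which proves~(b).
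\end{proof}

\begin{remark}
If $C$ consists of $n-1$ columns of $I-P$ for an irreducible Markov chain $P$, then the numbers $|\det C_p|$ are the total weights of rooted spanning trees. For these minors, Lemma~\ref{lem-minors} is the estimate behind~\cite[Theorem~1.1]{Sko21}. Because the lemma covers arbitrary minors, we do not need to know which constraints are tight at the vertex, or whether they come from a pair of strategies.
\end{remark}

\section{Complexity bounds for value iteration}\label{sec-complexity}

\subsection{Bounding the condition number and the number of iterations}
The main result is the product of the two estimates in Theorem~\ref{th-vertex}.

\begin{theorem}\label{th-main}
Suppose that the Shapley operator~\eqref{e-shapley} has a bias vector and that $\rho\ne0$. Then $\cond(F)\le nM^\kappa$, and value iteration returns the correct winner after
\[
\Nvi\le2n^2WM^{\kappa}
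\]
iterations.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th-vertex} to $F$ if $\rho>0$, and to $\tilde F$ if $\rho<0$. By~(a), $|\rho|^{-1}\le nd\le nM^\kappa$. By~(a) and~(b),
\begin{equation}\label{e-ratio}
\frac{\hilb{x}}{|\rho|}\le\frac{2(n-1)WM^\kappa}{d}\cdot nd<2n^2WM^\kappa,
\end{equation}
where we used $W\ge|\rho|>0$. The right-hand side is a positive integer, so Proposition~\ref{prop-vi} applies.
\end{proof}

For $k=0$, this is the bound $2n^2W$ for deterministic games~\cite[Corollary~24]{AGKS18}.

\subsection{Bounding the Blackwell bias}
Theorem~\ref{th-main} did not require a bound on any bias vector. Such a bound nevertheless follows from Theorem~\ref{th-vertex}. For $0<\alpha<1$, the discounted value $v_\alpha$ is the unique fixed point of the sup-norm contraction $y\mapsto F(\alpha y)$. Put $z_\alpha=v_\alpha-\rho/(1-\alpha)$. The \emph{Blackwell bias} is defined in~\cite{AGKS18} as $v^*=\lim_{\alpha\to1^-}z_\alpha$. We bound $z_\alpha$ for every $\alpha$, so the existence of this limit plays no role in the argument.

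\begin{theorem}\label{th-bias}
Suppose that the Shapley operator~\eqref{e-shapley} has a bias vector. Then $\|z_\alpha\|_\infty\le2(n-1)WM^\kappa$ for all $0<\alpha<1$, and every limit point of $z_\alpha$ as $\alpha\to1^-$ is a bias. In particular,
\[
R(F)\le\hilb{v^*}\le4(n-1)WM^\kappa.
\]
\end{theorem}

\begin{proof}
The vector $z_\alpha$ is the fixed point of the order-preserving contraction $T(y)=F(\alpha y)-\rho$. Take $x$ from Theorem~\ref{th-vertex}, and subtract a constant so that $\mytop(x)=0$. Then $\alpha x\ge x$, so $T(x)\ge F(x)-\rho\ge x$. Iterating $T$ gives
\[
z_\alpha\ge x\ge-2(n-1)WM^\kappa.
\]
Replacing $F$ by $\tilde F$ changes $z_\alpha$ into $-z_\alpha$, which gives the upper bound. Finally, let $\alpha\to1^-$ along a convergent subsequence in $F(\alpha z_\alpha)=\rho+z_\alpha$.
\end{proof}

\subsection{Zero mean payoff and finite precision}
The two variants of the algorithm introduced in~\cite[Corollaries~25 and~26]{AGKS18} inherit the improvement. The bounds given there are $21n^4WM^{3\kappa}$ and $30n^3WM^{2\kappa}$, respectively. We still assume that $F$ has a bias vector, and we put $\mu=nM^\kappa$.

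\begin{corollary}\label{cor-perturb}
Let $W\ge1$, and let $F'$ be obtained from $F$ by replacing every payment $r$ by $1+2\mu r$. Value iteration applied to $F'$ stops within $4n^2WM^{2\kappa}$ iterations. It returns ``Max wins'' if $\rho\ge0$, and ``Min wins'' if $\rho<0$.
\end{corollary}

\begin{proof}
We have $F'(2\mu y)=1+2\mu F(y)$, so $F'$ has the bias $2\mu v$ and the mean payoff $\rho'=1+2\mu\rho$. If $\rho\ge0$, then $\rho'\ge1$. If $\rho<0$, then $\rho\le-1/\mu$ by Theorem~\ref{th-main}, so $\rho'\le-1$. Take $x$ from Theorem~\ref{th-vertex}, applied to $F$ in the first case and to $\tilde F$ in the second. The vector $2\mu x$ satisfies the hypothesis of Proposition~\ref{prop-vi} for $F'$, and $\hilb{2\mu x}/|\rho'|\le4n^2WM^{2\kappa}$.
\end{proof}

\begin{corollary}\label{cor-approx}
Suppose that $\rho\ne0$ and that each evaluation of $F$ has a sup-norm error of at most $\epsilon\le1/(3\mu)$. Let $u^\ell$ be the $\ell$th computed iterate. Stop with ``Min wins'' when $\mytop(u^\ell)<-\ell\epsilon$, and with ``Max wins'' when $\mybot(u^\ell)>\ell\epsilon$. This procedure returns the correct winner within $6n^2WM^\kappa$ iterations.
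\end{corollary}

\begin{proof}
By symmetry, let $\rho>0$, so that $\epsilon\le\rho/3$ by Theorem~\ref{th-main}. Nonexpansiveness gives $\|u^\ell-F^\ell(0)\|_\infty\le\ell\epsilon$. With $x$ as in~\eqref{e-ratio}, Lemma~\ref{lem-compare} yields $\mytop(u^\ell)+\ell\epsilon\ge\ell\rho>0$ and $\mybot(u^\ell)-\ell\epsilon\ge\ell\rho/3-\hilb{x}$. The last quantity is positive for $\ell=6n^2WM^\kappa$.
\end{proof}

\subsection{A matching lower bound}
The next example combines two familiar devices: a long costly path leading to a cycle of small mean, as in~\cite{ZP96}, and a chain of random restarts, as in~\cite{IJM12}. A lower bound of order $M^{\Omega(k)}$ for the pumping algorithm was given in~\cite{BEGM19}.

\begin{example}\label{ex-lower}
Let $M\ge2$, $W\ge1$, $n\ge k+4$, and $L=\lfloor(n-k)/2\rfloor\ge2$. We describe a game in which neither player has any choice. The states $1,\dots,n-L$ form a path, and each has payment $-W$. Each of the last $k$ of them moves to the next state with probability $1/M$, and returns to state $1$ otherwise. The other states of the path move to the next state surely. The states $n-L+1,\dots,n$ form a deterministic cycle, with payment $1$ at state $n$ and $0$ elsewhere.

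This Markov chain has a single recurrent class, so it has a bias, and $\rho=1/L>0$. By Lemma~\ref{lem-compare}(i), value iteration cannot stop while the first entry of $F^\ell(0)$ is negative.

Start from state $1$. Each attempt to cross the path lasts at least $L$ steps and succeeds with probability $M^{-k}$. By the union bound, the probability of succeeding in fewer than $M^k/2$ attempts is less than $1/2$. So with probability greater than $1/2$, the pawn spends at least $LM^k/2$ steps on the path. The positive payments of the first $\ell$ steps add up to at most $\ell/L$. Hence
\[
(F^\ell(0))_1<\frac{\ell}{L}-\frac W2\min\Bigl\{\ell,\frac{LM^k}{2}\Bigr\}\le0
\qquad\text{for }1\le\ell\le\frac{L^2WM^k}{4}.
\]
Thus $\Nvi>\frac14\lfloor(n-k)/2\rfloor^2\,WM^k$. For $k\le n/2$, this is within a constant factor of the bound in Theorem~\ref{th-main}.
\end{example}

\section{Concluding remarks}
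The condition number and the size of a potential can each be of order $M^\kappa$, so estimating them separately leads to $M^{2\kappa}$. Theorem~\ref{th-vertex} shows that, for a potential taken at a vertex, the two worst cases cannot occur together. The vertex serves only in the analysis and is never computed. We have kept the assumption that a bias vector exists. It would be interesting to know whether the same cancellation improves the bounds of~\cite{AGKS22} for finding the states of maximal value when the mean payoff depends on the initial state.

\end{document}
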